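# The Price of a Single Objective in Conditional Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nesting technique of Xu and Zheng (2024) maximizes a single objective to learn the dependence between $X$ and $Y$ that side information $S$ leaves unexplained. It requires the dependence between $X$ and $S$ to be learned in full. We show that this cost is unavoidable. For almost every distribution, a tame objective that recovers even one conditional feature must use features spanning all functions of $X$, or moments of at least $|\mathcal S|$ functions of $(S,Y)$. We then consider the proposed extension of nesting to constraints on both variables. No real-valued objective of the network outputs implements it. With auxiliary features and finitely many moments, removing a rank-one component can force essentially all features of $X$ to be learned. In both settings, an adversary or a second training phase makes the number of features independent of the alphabets.

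## 1. Introduction

Many learning systems need features that carry what is not already known. Given data $X$, a target $Y$ and side information $S$, one wants the features of $X$ that say the most about $Y$ beyond $S$. Known information is often removed by an adversary or by a separately trained model. A single objective is more attractive, since all networks then ascend one function and any two solutions can be compared by its value.

Xu and Zheng (2024) gave such an objective, the *nested H-score*. It recovers the top $k$ modes of the conditional dependence exactly, using $\bar k$ auxiliary feature pairs. The number $\bar k$ must be at least the rank of the $(X;S)$ dependence, which is typically $\min\{|\mathcal X|,|\mathcal S|\}-1$. The auxiliary networks may thus be far larger than the features one wants. The same work suggests extending the technique to subspace constraints on both sides of the dependence.

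Can a better objective avoid the rank condition, and can any objective carry out the two-sided extension? We answer these questions with lower bounds. Our contributions are the following.

- **The rank condition reflects a necessary cost.** We allow any parametrization, any auxiliary features, and any tame function of their moments, including discontinuous ones. Exact recovery almost always requires paying for the whole alphabet of $X$ or of $S$ (Theorem 1). Both alternatives are essentially attained.
- **Two-sided nesting has no objective.** Without further features, no function of the joint law of the outputs works, even with no regularity assumption (Theorem 3). With further features, removing the dependence between $S$ and one bit of $X$ can require $|\mathcal X|-2$ features of $X$ (Theorem 4). Two-phase training uses $k+1$.
- **There is a sharp threshold.** A single objective can increase the weight of the $(X;S)$ dependence using only $k$ features of $X$. On large alphabets, decreasing that weight by any amount requires all features (Theorem 4 and Proposition 5).

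Section 2 defines the objectives we consider. Section 3 treats conditional dependence, and Section 4 treats two-sided nesting. Sections 5 and 6 discuss related works and the scope of the results. Proofs are collected in Appendix A.

## 2. Notations and Preliminaries

Except in Theorem 3, alphabets are finite, $|\mathcal X|,|\mathcal Y|\ge2$, and the joint distribution $P$ is strictly positive. "Almost every" refers to Lebesgue measure on the probability simplex. We write $T=(S,Y)$ and $t=(s,y)$.

### 2.1 Feature Geometry and Nesting

Let $\mathcal F_{\mathcal X}$ be the space of real functions on $\mathcal X$, and similarly for other alphabets. Inner products on $\mathcal F_{\mathcal X}$, $\mathcal F_{\mathcal T}$ and $\mathcal F_{\mathcal X\times\mathcal T}$ are taken under $P_X$, $P_T$ and $P_XP_T$. We write $\Pi=\mathbb E[\,\cdot\mid S]$ for the projection of $\mathcal F_{\mathcal T}$ onto $\mathcal F_{\mathcal S}$. For vector-valued features, $(f\otimes g)(x,t)=f(x)^\top g(t)$, and $\operatorname{span}f$ is the span of the coordinates.

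The dependence between $X$ and $T$ is represented by
$$\mathfrak i=\frac{P_{X,T}}{P_XP_T}-1 .$$
The kernel $\mathfrak i_{X;S}$ is defined in the same way. The *conditional component* is $\mathfrak i_{X;Y|S}=\mathfrak i-\mathfrak i_{X;S}$.

We view each $\gamma\in\mathcal F_{\mathcal X\times\mathcal T}$ as an operator $\mathcal F_{\mathcal T}\to\mathcal F_{\mathcal X}$ with adjoint $\gamma^*$. Its singular value decomposition $\gamma=\sum_j\sigma_j f_j^*\otimes g_j^*$, with $\sigma_1\ge\sigma_2\ge\cdots$, is its *modal decomposition*. The sum of the first $k$ terms is $\zeta_{\le k}(\gamma)$.

The H-score
$$\mathscr H(f,g)=\tfrac12\big(\|\mathfrak i\|^2-\|\mathfrak i-f\otimes g\|^2\big)$$
is a polynomial in the means and second moments of $f$ and $g$. Let $\bar f,\bar g$ have dimension $\bar k$, with $\bar g$ a function of $S$, and let $f,g$ have dimension $k$. Xu and Zheng (2024, Sections 4.3 and 5.1) prove that if $\bar k\ge\operatorname{rank}(\mathfrak i_{X;S})$, the nested H-score
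$$\mathscr H(\bar f,\bar g)+\mathscr H\big((\bar f,f),(\bar g,g)\big) \tag{1}$$
is maximized exactly when $\bar f\otimes\bar g=\mathfrak i_{X;S}$ and $f\otimes g=\zeta_{\le k}(\mathfrak i_{X;Y|S})$.

### 2.2 Training Objectives

**Definition 1.** An *objective* is a function
$$J(\theta;P)=\Phi\big(\theta,\;P_X,\;\mathbb E[F_\theta(X)B_\theta(T)^\top]\big)\in\mathbb R\cup\{-\infty\},$$
where $\theta$ ranges over a subset of a Euclidean space, $F_\theta\in\mathcal F_{\mathcal X}^m$ and $B_\theta\in\mathcal F_{\mathcal T}^b$. Both $F_\theta$ and $B_\theta$ have the constant $1$ as a coordinate. Another $k\ge1$ coordinates of $F_\theta$ form the output $f$.

For a component $\gamma$ of rank at least $k$, the objective *learns $k$ modes of $\gamma$ at $P$* if its maximum is finite and attained, and every maximizer satisfies
$$\operatorname{span}\{1,f\}=\operatorname{span}\{1,f_1^*,\dots,f_k^*\}$$
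for some modal decomposition of $\gamma$.

Only the feature of $X$ has to be correct. The vectors $F$ and $B$ list the functions whose moments the objective reads. For (1), $F=(1,\bar f,f)$, and $B$ consists of the monomials of degree at most two in $(\bar g,g)$. The definition also covers higher moments, polynomial minibatch losses, whitening constraints and weight penalties.

For Theorem 4 we use the additional structure of fully expressive networks that are scored through their outputs.

**Definition 2.** A *network objective with $\ell$ side features* has parameter $\theta=(\vartheta,\bar g,g)$, where $\bar g\in\mathcal F_{\mathcal S}^{\ell}$ and $g\in\mathcal F_{\mathcal T}^{\ell'}$ are unconstrained. Both $F_\theta$ and the explicit dependence of $\Phi$ on $\theta$ involve only $\vartheta$, and
$$B_\theta(t)=\beta_t\big(\bar g(s),g(t)\big)$$
for given maps $\beta_t$.

### 2.3 Tame Functions

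Fix an o-minimal expansion of the real field, and call a set or map *tame* if it is definable there. An objective is tame if its parameter set and all maps in its definition are tame. By Wilkie (1996), we may include every finite expression built from arithmetic, roots, $\exp$, $\log$, maxima and case distinctions. Continuity is not required.

**Fact 1** (van den Dries, 1998).

1. Sets defined from tame sets by first-order formulas are tame.
2. A tame set of positive Lebesgue measure has an interior point.
3. A tame family of nonempty sets has a tame selection.
4. A tame map on an open ball is $C^3$ on a smaller ball. If it is integer-valued, it is constant there.

**Fact 2** (cf. Hartman and Nirenberg, 1959). *Let $V$ be $C^3$ with a Hessian of constant rank. If $D$ lies in the kernel of the Hessian at $P$, then $\nabla V(P+\tau D)=\nabla V(P)$ for small $|\tau|$.*

Indeed, $\nabla V$ is locally a submersion onto a submanifold. Since the Hessian is symmetric, the tangent space of a fiber is the normal space of that submanifold at the image point. This space is constant along the fiber, so the fiber is an open piece of an affine space.

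## 3. Lower Bounds for Conditional Dependence

### 3.1 The Cost of One Conditional Mode

Our first result holds for all alphabet sizes and every $k\ge1$. It is proved in Appendix A.2.

**Theorem 1.** *Let $J$ be a tame objective. For almost every $P$, if $J$ learns $k$ modes of $\mathfrak i_{X;Y|S}$ at $P$, then every maximizer satisfies*
$$\operatorname{span}F=\mathcal F_{\mathcal X}\qquad\text{or}\qquad\dim\operatorname{span}B\ge|\mathcal S| .$$
*In particular, if $m<|\mathcal X|$ and $b<|\mathcal S|$, then $J$ fails for almost every $P$.*

For almost every $P$ we have $\operatorname{rank}(\mathfrak i_{X;S})=\min\{|\mathcal X|,|\mathcal S|\}-1$. So on at least one side, a successful objective reads at least that many nonconstant functions.

For example, suppose the objective uses the means and second moments of some features of $X$ and of $L$ features of $T$. If $|\mathcal S|>\binom{L+2}{2}$, it needs at least $\operatorname{rank}(\mathfrak i_{X;S})$ features of $X$. The nested H-score uses only $k$ more.

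Neither alternative can be dropped.

- The nested H-score with $\bar k=|\mathcal X|-1$ succeeds with $b$ independent of $|\mathcal S|$.
- For $k=1$, one can maximize $\mathscr H(f,g)$ subject to $\mathbb E[g(T)\mathbf 1\{S=s\}]=0$ for all $s$. This succeeds with $m=2$ and $b=|\mathcal S|+2$.

The cost comes from the absence of an opponent. Consider
$$\max_{f,g}\ \inf_{\eta\in\mathcal F_{\mathcal S}^k}\ \mathscr H(f,g)+\mathbb E[\eta(S)^\top g(T)] .$$
The inner infimum enforces $\Pi g=0$, so the solution is $\zeta_{\le k}(\mathfrak i_{X;Y|S})$. This formulation uses $k$ features of $X$ and $O(k^2)$ moments on every alphabet.

### 3.2 The Size of the Failure

Theorem 1 excludes exact recovery almost everywhere. For second-moment objectives, a symmetry shows that the error can also be total. The short proof is in Appendix A.3.

**Proposition 2.** *For every $r\ge1$ there is a distribution with $\operatorname{rank}(\mathfrak i_{X;S})=r$ and $\operatorname{rank}(\mathfrak i_{X;Y|S})=1$ for which the following holds. Consider any function of the means and second moments of finitely many unconstrained features of $X$ and $T$, and of fewer than $r$ features of $S$. If one maximizer has $f=f_1^*$, then another has $f\perp f_1^*$ and $\mathbb E[f\mid S,Y]=\mathbb E[f\mid S]$.*

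Within this class, the number $\bar k=\operatorname{rank}(\mathfrak i_{X;S})$ of side features is therefore exactly optimal.

## 4. Lower Bounds for Two-Sided Nesting

Let $U=U(X)$ be a nonconstant attribute of $X$, with alphabet $\mathcal U$. The projection of $\mathfrak i$ onto $\mathcal F_{\mathcal U}\otimes\mathcal F_{\mathcal S}$ is $\mathfrak i_{U;S}$. The simplest case of the extension suggested by Xu and Zheng (2024, Section 9.1) restricts $\bar f$ to functions of $U$ and $\bar g$ to functions of $S$. The analogue of their theorem would give
$$\bar f\otimes\bar g=\mathfrak i_{U;S},\qquad f\otimes g=\zeta_{\le k}(\mathfrak i-\mathfrak i_{U;S}). \tag{2}$$

For binary $U$, the rank condition holds with $\bar k=1$. Two-phase training then achieves (2): maximize the first term of (1), freeze $(\bar f,\bar g)$, and maximize the second.

### 4.1 Arbitrary Objectives

The two phases cannot be merged, whatever loss is used. The next result is proved in Appendix A.4.

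**Theorem 3.** *There is a family of distributions, with $X$ uniform on $\{\pm1\}^2$, $U=X_1$, and $(S,Y)$ uniform on a sphere in $\mathbb R^3\times\mathbb R^3$, for which the following holds with $\bar k=k=1$. For every real-valued function $\Phi$ of the joint law of*
$$\big(\bar f(U),\,f(X),\,\bar g(S),\,g(T)\big),$$
*there is a member of the family on which $\Phi$ either has no maximizer or has a maximizer violating (2).*

No continuity or measurability of $\Phi$ is assumed. The theorem covers every aggregation of the two H-scores, as well as contrastive losses and likelihoods computed from the outputs.

### 4.2 Auxiliary Features and a Threshold

We now allow further features, and also allow the component to be reweighted rather than removed. For $\kappa\ge0$, put
$$\gamma_\kappa=\mathfrak i-(1-\kappa)\,\mathfrak i_{U;S}.$$
When $U=X$, this is $\kappa\,\mathfrak i_{X;S}+\mathfrak i_{X;Y|S}$. The following bound is proved in Appendix A.5.

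**Theorem 4.** *Let $J$ be a tame network objective with $\ell$ side features, and suppose*
$$|\mathcal Y|\ge2\ell+4,\qquad|\mathcal S|>8(|\mathcal X|+b)^2 .$$
*For almost every $P$ at which $J$ learns $k$ modes of $\gamma_\kappa$, every maximizer satisfies the following.*

*(a) If $U=X$ and $\kappa<1$, then $\operatorname{span}F=\mathcal F_{\mathcal X}$.*

*(b) If $\kappa\ne1$, then $\operatorname{span}F+\mathcal F_{\mathcal U}=\mathcal F_{\mathcal X}$.*

Matching constructions exist. They are verified in Appendix A.6.

**Proposition 5.** *Suppose $\operatorname{rank}(\gamma_\kappa)\ge k$.*

*(a) If $U=X$ and $\kappa\ge1$, then $\mathscr H(f,g)+(\kappa^2-1)\mathscr H(f,\bar g)$, with $\bar g\in\mathcal F_{\mathcal S}^k$, learns $k$ modes of $\gamma_\kappa$.*

*(b) For every $U$ and $\kappa$, some tame network objective learns $k$ modes of $\gamma_\kappa$, with $\ell$ and $b$ independent of $|\mathcal S|$ and $|\mathcal Y|$.*

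For large $\mathcal S$ and $\mathcal Y$, the required dimension of the features of $X$, modulo constants, is as follows.

| Attribute | Weight | Required dimension |
|---|---|---|
| $U=X$ | $\kappa\ge1$ | $k$ |
| $U=X$ | $\kappa<1$ | $\lvert\mathcal X\rvert-1$ |
| binary $U$ | $\kappa=1$ | $k$ |
| binary $U$ | $\kappa\ne1$ | between $\lvert\mathcal X\rvert-2$ and $\lvert\mathcal X\rvert-1$ |

## 5. Related Works

**H-scores and Nesting.** The H-score appears as the Soft-HGR objective (Wang et al., 2019) and, in symmetric form, as the spectral contrastive loss (HaoChen et al., 2021). Ryu et al. (2024) use both joint and sequential nesting to learn ordered singular functions, where the two have the same solution. Yuan et al. (2026) extend learning with side information to distributed features, again assuming that the auxiliary dimension reaches the rank of the removed component. These works give sufficient conditions for particular objectives. We are not aware of an earlier lower bound over objectives. The alternatives mentioned in the introduction include adversarial removal (Ganin et al., 2016) and a separately trained regression (Pogodin et al., 2023).

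**Elicitation.** Which statistics minimize an expected loss is studied by Osband (1985), Lambert et al. (2008), and Fissler and Ziegel (2016). Frongillo and Kash (2021) bound the number of auxiliary statistics, and Casalaina-Martin et al. (2017) allow losses of several samples. The closest result in spirit is that of Fissler and Hoga (2024). They show that certain conditional risk measures have no real-valued scoring function but do have a lexicographic one. In our setting the parameter dimension is unrestricted, the objective may be nonlinear in the distribution, and the resource is the span of the features.

**Proof Techniques.** The last step of Theorem 3 is Debreu's (1954) argument that a lexicographic order has no numerical representation. The use of a symmetric Hessian is related to Osband's principle. The comparison of constrained and unconstrained responses in Theorem 4 is a form of the Le Chatelier principle (Samuelson, 1947).

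## 6. Conclusions and Discussion

The nesting technique is close to the limit of what one objective can do exactly. Its rank condition reflects a cost paid by every tame objective of finitely many moments, and its one-sided form cannot be extended at a comparable cost.

### 6.1 Scope

The results concern global maximizers of population objectives. Apart from Proposition 2, they do not bound the size of the error. In particular, they do not exclude approximating (2) by placing a large weight on the first term of (1). Theorems 1 and 4 say nothing about losses that cannot be written with a bounded number of moments. Theorem 3 covers such losses, but without auxiliary features.

### 6.2 Future Directions

A quantitative theory should relate the number of features, the bias, and the conditioning of the objective. It is also open whether tameness can be removed from Theorems 1 and 4.

## Appendix A. Proofs

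### A.1 The Value Function

This subsection serves Theorems 1 and 4. In Theorem 1 we have $U=X$ and $\kappa=0$. Put $\mathcal G=\operatorname{span}\{1\}$ for Theorems 1 and 4(a), and $\mathcal G=\mathcal F_{\mathcal U}$ for Theorem 4(b). Write $\gamma=\gamma_\kappa$ and $Q=P_T$.

We regard $P$ as an $\mathcal X\times\mathcal T$ matrix, and $F,B$ as matrices with rows indexed by $\mathcal X,\mathcal T$. The moment in Definition 1 is then $F^\top PB$. Let $M\bullet M'=\operatorname{tr}(M^\top M')$.

**A regular neighborhood.** Consider the set of $P$ at which $J$ learns $k$ modes and some maximizer violates the conclusion of the theorem. This set is tame. Suppose it has positive measure, and hence an interior point.

Fix $P_X$ at its value there. We obtain an open ball $\mathcal O$ of such distributions in an affine space with directions
$$\mathcal A=\{D:D\mathbf 1=0\}.$$
Select a violating maximizer $\theta(P)$ tamely, and let $V(P)$ be the maximum value. By Fact 1, we may shrink $\mathcal O$ finitely many times so that every tame map introduced below is $C^3$ and every rank is constant. We do so without further mention. Let $h$ denote the Hessian of $V$.

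Let $u=f_1^*$ be the top feature of $\gamma$. Put $u_0=(1-\kappa^2)u$ for Theorems 1 and 4(a), and $u_0=(1-\kappa)\mathbb E[u\mid U]$ for Theorem 4(b). Define
$$v(t)=\mathbb E[u(X)\mid T=t]-\mathbb E[u_0(X)\mid S=s]. \tag{3}$$

We may assume that $\sigma_1$ is simple and $u_0\ne0$. For Theorem 1 we may also assume that $v(s,\cdot)\not\equiv0$ for each $s$. These conditions are open, so it suffices to meet them at one point.

To do so, hold $P_{X,S}$ and $Q$ fixed and perturb $\gamma'=\mathfrak i_{X;Y|S}$. It varies freely among operators from $\ker\Pi$ to the zero-mean features of $X$.

- In Theorem 1, $\gamma=\gamma'$. First make $\sigma_1$ simple. A small rotation of $\ker\Pi$ then puts $v=\gamma^*u$ in general position.
- In Theorem 4, $\dim\ker\Pi\ge|\mathcal X|$, and $\gamma\gamma^*$ is $\gamma'\gamma'^*$ plus a fixed operator. It therefore covers an open set of symmetric operators on the zero-mean features. Choose one whose top eigenvalue is simple and whose top eigenvector is not orthogonal to $\mathcal F_{\mathcal U}$.

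**Lemma 6.** *There is a matrix $\Lambda=\Lambda(P)$ with columns in $\operatorname{span}F$ such that, with $Z=\Lambda B^\top$,*
$$dV(D)=\Lambda\bullet DB=Z\bullet D\qquad(D\in\mathcal A).$$
*Moreover, $h$ is positive semidefinite on $\mathcal D=\{D:DB=0\}\subset\mathcal A$.*

*Proof.* If $D\in\mathcal A$ and $F^\top DB=0$, then $\theta(P)$ has the same objective value at $P+\tau D$ as at $P$. Thus $V(P+\tau D)\ge V(P)$ for small $\tau$ of either sign. This gives $dV(D)=0$ and $h(D,D)\ge0$.

Hence $dV$ factors through $D\mapsto F^\top DB$, say $dV(D)=C\bullet F^\top DB$. Take $\Lambda=FC$. Finally, $\mathcal D\subset\mathcal A$ because $B$ has a constant column. ∎

The next lemma shows that if some feature of $X$ is missing, the target determines part of the gradient.

**Lemma 7.** *There are $z=z(P)\in\mathbb R^{\mathcal X}$ and $c=c(P)\in\mathbb R$ such that $z^\top\phi=0$ for all $\phi\in\mathcal G$, and*
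$$Z^\top z=v+c\mathbf 1. \tag{4}$$

*Proof.* Since $\operatorname{span}F+\mathcal G\ne\mathcal F_{\mathcal X}$, we can select a nonzero vector $\xi=\xi(P)$ annihilating this space. Then $\xi^\top Z=0$ throughout $\mathcal O$. As $\mathcal G$ is fixed, all derivatives of $\xi$ annihilate $\mathcal G$.

Fix $P$. Let $\nu\in\mathbb R^{\mathcal T}$ satisfy $\nu^\top\mathbf 1=0$ and $Z\nu\in\mathcal G$, and put $D=\xi\nu^\top$. For every $D'\in\mathcal A$,
$$h(D,D')=\xi^\top(\partial_{D'}Z)\nu=-(\partial_{D'}\xi)^\top Z\nu=0 .$$
Also $dV(D)=0$. By Fact 2, $V(P+\tau D)=V(P)$ for small $\tau$. Since $F^\top D=0$, the parameter $\theta(P)$ remains a maximizer at $P+\tau D$. Its output must be correct there. So $\operatorname{span}\{1,f\}$ is invariant under $\gamma_{(\tau)}\gamma_{(\tau)}^*$, where $\gamma_{(\tau)}$ is the target kernel at $P+\tau D$.

The perturbation preserves both marginals. Put $\hat\xi=\xi/P_X$ and $\hat\nu=\nu/Q$. Then
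$$\gamma_{(\tau)}=\gamma+\tau\,\hat\xi\otimes\nu',$$
where $\nu'=\hat\nu-(1-\kappa)\Pi\hat\nu$ for Theorems 1 and 4(a), and $\nu'=\hat\nu$ for Theorem 4(b). In either case, (3) gives $\langle\nu',\gamma^*u\rangle=\nu^\top v$.

Since $\hat\xi\perp\operatorname{span}F$ and $u\in\operatorname{span}\{1,f\}$,
$$\gamma_{(\tau)}\gamma_{(\tau)}^*u=\sigma_1^2u+\tau(\nu^\top v)\hat\xi .$$
Invariance forces $\nu^\top v=0$.

Thus the functional $\nu\mapsto\nu^\top v$ vanishes on the common kernel of $\nu\mapsto\nu^\top\mathbf 1$ and of the functionals $\nu\mapsto z^\top Z\nu$ with $z$ annihilating $\mathcal G$. It is a linear combination of them, which is (4). ∎

For $\xi^\top\mathbf 1=0$ and a zero-mean $w\in\mathcal F_{\mathcal T}$, define the direction
$$D[\xi,w](x,t)=\xi(x)Q(t)w(t).$$
It preserves both marginals, and it lies in $\mathcal D$ whenever $w\perp\operatorname{span}B$.

### A.2 Proof of Theorem 1

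Fix $P\in\mathcal O$, and let $\mathcal W=\{w\in\mathcal F_{\mathcal S}:w\perp\operatorname{span}B\}$. Then
$$\dim\mathcal W=|\mathcal S|-\dim\Pi(\operatorname{span}B).$$

Take $w\in\mathcal W$ and $D\in\mathcal A$. Differentiate (4) along $D$ and pair the result with the vector $(Q(t)w(t))_t$. The terms containing $\partial_Dz$ and $\partial_Dc$ vanish because $w\perp\operatorname{span}B$. Hence
$$h(D,D[z,w])=\sum_tQ(t)w(s)\,\partial_Dv(t).$$

Here $u_0=u$, so $\Pi v=0$ and $\sum_tQ(t)w(s)v(t)=0$ at every distribution in $\mathcal O$. Differentiating this identity, with $w$ held fixed, gives
$$h(D,D[z,w])=-\sum_t(D^\top\mathbf 1)(t)\,w(s)v(t). \tag{5}$$

The direction $D[z,w]$ lies in $\mathcal D$ and has zero column sums. By (5), $h(D[z,w],D[z,w])=0$. Since $h$ is positive semidefinite on $\mathcal D$, the expression (5) vanishes for all $D\in\mathcal D$.

Apply this to $D=P_X\nu^\top$, where $\nu$ is any vector with $\nu^\top B=0$. We obtain $\nu^\top(wv)=0$ for all such $\nu$. So the pointwise product $wv$ belongs to $\operatorname{span}B$. Moreover, $\Pi(wv)=w\,\Pi v=0$.

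The map $w\mapsto wv$ is injective, since $v(s,\cdot)\not\equiv0$ for each $s$. Therefore
$$\dim\operatorname{span}B=\dim\Pi(\operatorname{span}B)+\dim(\operatorname{span}B\cap\ker\Pi)\ge|\mathcal S| .$$
This contradicts the choice of $\theta(P)$ as a violating maximizer. ∎

### A.3 Proof of Proposition 2

On large enough alphabets, choose orthonormal zero-mean systems $\phi_0,\dots,\phi_r\in\mathcal F_{\mathcal X}$ and $\psi_0,\dots,\psi_r\in\mathcal F_{\mathcal T}$, with $\psi_0\perp\mathcal F_{\mathcal S}$ and $\psi_1,\dots,\psi_r\in\mathcal F_{\mathcal S}$. For small $\epsilon>0$, the kernel $\mathfrak i=\epsilon\sum_{j=0}^r\phi_j\otimes\psi_j$ defines a distribution with the stated ranks and $f_1^*=\phi_0$.

Take a maximizer with $f=\phi_0$. It has fewer than $r$ side features, so some unit vector $\psi=\sum_{j\ge1}\alpha_j\psi_j$ is orthogonal to all of them. Put $\phi=\sum_{j\ge1}\alpha_j\phi_j$.

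Apply to all features the reflections exchanging $\phi_0$ with $\phi$ and $\psi_0$ with $\psi$. They fix the constants and the side features, and together they fix $\mathfrak i$. All means and second moments are unchanged. We obtain a maximizer with $f=\phi\perp\phi_0$, and $\mathbb E[\phi\mid T]=\epsilon\psi$ is a function of $S$. ∎

### A.4 Proof of Theorem 3

**The family.** Scale the sphere so that $\mathbb E[TT^\top]=I$. For $A=[A_1\ A_2]$ with $A_1,A_2\in\mathbb R^{2\times3}$, let $\mathfrak i(x,t)=x^\top At$. For each $0<\lambda<1/48$, $\rho\in[0,\frac12]$ and $j\in\{3,4\}$, choose $A$ with
$$\Gamma_1:=A_1A_1^\top=\lambda\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\qquad\Gamma:=AA^\top=\lambda\begin{pmatrix}j&0\\0&4\end{pmatrix}.$$
Such an $A$ exists because $\Gamma\succ\Gamma_1\succ0$. It satisfies $|\mathfrak i|<1$, so it defines a distribution.

We have $\mathfrak i_{U;S}=x_1e_1^\top A_1s$. The residual is $x^\top Mt$, where
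$$M=A-e_1e_1^\top[A_1\ 0],\qquad MM^\top=\lambda\begin{pmatrix}j-1&-\rho\\-\rho&4\end{pmatrix}.$$
Let $u$ be the top eigenvector of $MM^\top$. Suppose that on every member $\Phi$ has a maximizer and all its maximizers satisfy (2). Denote the maximum by $V(\lambda,\rho,j)$.

**Transferring a maximizer.** By (2), at a maximizer $f$ is a nonzero multiple of $u^\top x$. The features $\bar g$ and $g$ are linear in $t$, with directions $(A_1^\top e_1,0)$ and $M^\top u$. These directions are independent because $A_2^\top u\ne0$.

Let $w_1,w_2$ be their Gram–Schmidt orthonormalization, and put $p_i=Aw_i$. Then
$$p_1=\sqrt\lambda\,(1,\rho)^\top,\qquad p_1p_1^\top+p_2p_2^\top\preceq\Gamma .$$

By rotational symmetry, the law of $(R_1,R_2)=(w_1^\top T,w_2^\top T)$ is the same for every orthonormal pair. Given $(R_1,R_2)$, the probability that $X=x$ is
$$\tfrac14\big(1+x^\top(p_1R_1+p_2R_2)\big).$$
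So $p_1,p_2$ determine the joint law of $(X,R_1,R_2)$.

Suppose another member $A'$ satisfies
$$\Gamma_1'\succeq p_1p_1^\top,\qquad\Gamma'\succeq p_1p_1^\top+p_2p_2^\top. \tag{6}$$
The minimum-norm solution of $A_1'w=p_1$ has norm at most one. Adding a kernel vector gives a unit vector $w_1'\in\mathbb R^3\times\{0\}$ with $A'w_1'=p_1$. The restriction of $A'$ to the orthogonal complement of $w_1'$ has Gram matrix $\Gamma'-p_1p_1^\top\succeq p_2p_2^\top$. The same argument gives a unit vector $w_2'\perp w_1'$ with $A'w_2'=p_2$.

The optimal output law for $A$ is thus achievable for $A'$, with the same $\bar f$ and $f$. Hence (6) implies $V(A')\ge V(A)$. The inequality is strict if $u'\ne\pm u$, since the transferred features then violate (2).

**Three comparisons.**

(i) *If $\lambda<\lambda'$, then $V(\lambda,\rho,j)\le V(\lambda',\rho',j)$ for all $\rho,\rho'$.* First suppose that $\rho'=\rho+\delta$ and $\lambda'\ge\lambda(1+3\delta^2)$. Then $\Gamma'\succeq\Gamma$, and
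$$\Gamma_1'-p_1p_1^\top\succeq\lambda\begin{pmatrix}\frac32\delta^2&\delta\\\delta&\frac34\end{pmatrix}\succeq0,$$
so (6) holds. In general, use $n$ equal steps in $\rho$, multiplying $\lambda$ by $(\lambda'/\lambda)^{1/n}$ at each step. For large $n$ this factor exceeds $1+3/(4n^2)$, as required.

(ii) *$V(\lambda,\frac12,3)<V(\lambda,\frac12,4)$.* Here $\Gamma_1$ is unchanged, $\Gamma$ increases, and the top eigenvectors differ.

(iii) *$V(\lambda,0,4)\le V(\lambda,0,3)$.* At $(\lambda,0,4)$ we have $u=e_2$, $p_1=\sqrt\lambda\,e_1$ and $p_2=2\sqrt\lambda\,e_2$. Thus (6) holds for $(\lambda,0,3)$.

For $\lambda<\lambda'<\lambda''$, comparisons (i) and (iii) give
$$V(\lambda,\tfrac12,4)\le V(\lambda',0,4)\le V(\lambda',0,3)\le V(\lambda'',\tfrac12,3).$$
The open intervals $\big(V(\lambda,\frac12,3),\,V(\lambda,\frac12,4)\big)$ are therefore pairwise disjoint. By (ii) they are nonempty. There are uncountably many, and each contains a rational number, which is a contradiction. ∎

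### A.5 Proof of Theorem 4

We return to the setting of Appendix A.1. Let $\mathcal R\subset\mathbb R^b$ be the row space of $B$. Call a matrix *admissible* if its rows lie in $\mathcal R$ and have the form $\beta_t(\bar g(s),g(t))$ for some $\bar g,g$.

**Lemma 8.** *Let $B_\tau$ be a $C^3$ curve of admissible matrices with $B_0=B$, and let $\dot B,\ddot B$ be its derivatives at $0$. Then $\Lambda\bullet P\dot B=0$. If also $P\dot B=0$, then*
$$h(D,D)\ge2\,\Lambda\bullet D\dot B+\Lambda\bullet P\ddot B\qquad(D\in\mathcal D). \tag{7}$$

*Proof.* For small $\tau$, the row space of $B_\tau$ equals $\mathcal R$, and the pseudoinverse $B_\tau^+$ is bounded. For $D\in\mathcal D$, put
$$\Delta_\tau=PB-(P+\tau D)B_\tau,\qquad P_\tau=P+\tau D+\Delta_\tau B_\tau^+ .$$
The rows of $\Delta_\tau$ lie in $\mathcal R$, so $P_\tau B_\tau=PB$. The constant column shows that $P_\tau$ has marginal $P_X$, so $P_\tau\in\mathcal O$ for small $\tau$.

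Keeping $\vartheta$ and using the features of $B_\tau$ gives objective value $V(P)$ at $P_\tau$. Hence $V(P_\tau)\ge V(P)$. By Lemma 6,
$$dV(P_\tau-P)=\Lambda\bullet\Delta_\tau+O(|\tau|\,\|\Delta_\tau\|).$$

With $D=0$ we get $-\tau\,\Lambda\bullet P\dot B+O(\tau^2)\ge0$ for both signs of $\tau$. This proves the first claim. If $P\dot B=0$, then
$$\Delta_\tau=-\tau^2\big(D\dot B+\tfrac12P\ddot B\big)+O(\tau^3),$$
and the second-order expansion of $V(P_\tau)\ge V(P)$ is (7). ∎

**Step 1: fixing the global quantities.** The map $\omega=(\Lambda,z,u,c,\mathcal R)$, with $\mathcal R$ represented by its projection matrix, has at most $d=(|\mathcal X|+b)^2$ coordinates. Fix $P\in\mathcal O$ and let $\mathcal K=\ker d\omega$. Its codimension in $\mathcal A$ is at most $d$.

If $D=D[\xi,w]\in\mathcal K$, then differentiating (3) and (4) gives
$$(\partial_DZ)^\top z=(\xi^\top u)\,w-(\xi^\top u_0)\,\Pi w. \tag{8}$$
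Hence, for every zero-mean $w'$,
$$h(D[\xi,w],D[z,w'])=(\xi^\top u)\langle w,w'\rangle-(\xi^\top u_0)\langle\Pi w,w'\rangle. \tag{9}$$

Put $a=z^\top u$ and $a_0=z^\top u_0$. In case (a), $a_0=(1-\kappa^2)a$. In case (b), $a_0=0$ because $u_0\in\mathcal G$.

**Step 2: responses with fixed side features.** Impose on $w_0\in\mathcal F_{\mathcal T}$ the linear conditions
$$\Pi w_0=0,\qquad D[z,w_0]\in\mathcal K,\qquad\partial_{D[z,w_0]}\,\bar g=0 .$$
Their number is at most $(\ell+1)|\mathcal S|+d\le|\mathcal S||\mathcal Y|/2$. Some solution therefore has at least $|\mathcal S||\mathcal Y|/2$ nonzero entries. Its support meets $\{s\}\times\mathcal Y$ for all $s$ in a set $\mathcal S_0$ with
$$|\mathcal S_0|\ge|\mathcal S|/2>4d .$$

The map $(\omega,\bar g)$ has constant rank. So there is a $C^3$ curve $P(\tau)$ through $P$, with velocity $D[z,w_0]$, along which $\omega$ and $\bar g$ are constant. Let $P_t(\tau)$ be its $t$-th column, and let $B_t(\tau)\in\mathbb R^b$ be the $t$-th row of the selected matrix $B$.

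Since $\bar g$ is constant and each value $g(t)$ is free, we may take different rows at different times and still obtain an admissible matrix. Apply the first claim of Lemma 8 at $P(\tau)$, varying only row $t$. It gives
$$P_t(\tau)^\top\Lambda B_t'(\tau)=0 .$$
Equation (8) and the derivative of this identity now yield
$$z^\top\Lambda B_t'(0)=a\,w_0(t),\qquad P_t^\top\Lambda B_t''(0)=-a\,Q(t)w_0(t)^2. \tag{10}$$

**Step 3: combining the responses.** For each $s\in\mathcal S_0$, choose distinct points $t_s,t_s'\in\{s\}\times\mathcal Y$ with $w_0(t_s)\ne0$. Let $\mathcal W$ and $\mathcal W'$ be the spaces of functions supported on $\{t_s\}$ and $\{t_s'\}$, respectively.

For $w\in\mathcal W$, form the admissible curve whose row $t_s$ is $B_{t_s}\big(\tau w(t_s)/w_0(t_s)\big)$, with all other rows constant. Its velocity $\dot B$ is linear in $w$.

Let $\mathcal W_1\subset\mathcal W$ be defined by
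$$w\perp\operatorname{span}B,\qquad D[z,w]\in\mathcal K,\qquad P\dot B=0 .$$
Its codimension is at most $b+d+|\mathcal X|b\le2d$. For $w\in\mathcal W_1$, equation (10) gives
$$\Lambda\bullet P\ddot B=-a\|w\|^2,\qquad\Lambda\bullet D[z,w]\dot B=a\|w\|^2 .$$
By (7), the quadratic function
$$\Psi(D)=h(D,D)-2\,\Lambda\bullet D\dot B+a\|w\|^2$$
is nonnegative on $\mathcal D$.

Taking $D=0$ and a nonzero $w\in\mathcal W_1$ shows that $a\ge0$. Hence $a_0\ge0$ in both cases. On the other hand, (9) gives
$$\Psi(D[z,w])=-a_0\|\Pi w\|^2\le0 .$$
So $D[z,w]$ minimizes $\Psi$ on $\mathcal D$, and therefore
$$h(D,D[z,w])=\Lambda\bullet D\dot B\qquad(D\in\mathcal D). \tag{11}$$

**Step 4: the contradiction.** Put $\xi(x)=P_X(x)u_0(x)$, so that $\xi^\top\mathbf 1=0$ and $\xi^\top u_0=\|u_0\|^2>0$. Let $\mathcal W_1'\subset\mathcal W'$ be defined by $w'\perp\operatorname{span}B$ and $D[\xi,w']\in\mathcal K$. Its codimension is at most $2d$.

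For $w\in\mathcal W_1$ and $w'\in\mathcal W_1'$, take $D=D[\xi,w']$ in (11). The points $t_s$ and $t_s'$ are distinct, so $D\dot B=0$ and $\langle w,w'\rangle=0$. By (9),
$$\langle\Pi w',w\rangle=0 .$$

On $\mathcal W'\times\mathcal W$, this pairing is
$$\sum_{s\in\mathcal S_0}\frac{Q(t_s)Q(t_s')}{P_S(s)}\,w'(t_s')\,w(t_s),$$
which is nondegenerate. Two subspaces on which it vanishes have codimensions summing to at least $|\mathcal S_0|>4d$. The codimensions of $\mathcal W_1'$ and $\mathcal W_1$ sum to at most $4d$, a contradiction. ∎

### A.6 Proof of Proposition 5

(a) Let $\Pi_f$ be the projection onto $\operatorname{span}f$. Maximizing over $g$ and $\bar g$ gives
$$\tfrac12\|\Pi_f\,\mathfrak i\|^2+\tfrac12(\kappa^2-1)\|\Pi_f\,\mathfrak i_{X;S}\|^2=\tfrac12\|\Pi_f\gamma_\kappa\|^2 .$$
This is largest exactly when $\operatorname{span}f$ is a top-$k$ left singular space of $\gamma_\kappa$.

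(b) Use an unconstrained feature pair $(\phi,\psi)$ of dimension $|\mathcal X|-1$. Use also a pair $(\bar f,\bar g)$ of functions of $U$ and $S$, of dimension $|\mathcal U|-1$. Put $\hat\gamma=\phi\otimes\psi-(1-\kappa)\bar f\otimes\bar g$, and maximize
$$\mathscr H(\phi,\psi)+\mathscr H(\bar f,\bar g)-\Big(\|\hat\gamma-f\otimes g\|^2-\|\hat\gamma-\zeta_{\le k}(\hat\gamma)\|^2\Big).$$
This is a semialgebraic function of means and second moments. The bracket is nonnegative, and it vanishes exactly when $f\otimes g$ is a best rank-$k$ approximation of $\hat\gamma$.

The three terms can be maximized simultaneously. Every maximizer therefore has $\phi\otimes\psi=\mathfrak i$, $\bar f\otimes\bar g=\mathfrak i_{U;S}$ and $f\otimes g=\zeta_{\le k}(\gamma_\kappa)$. ∎
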